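# False Detection Bounds with the Optimal Exponent for the Latent Fault Sign Test

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A cloud service runs one task on many machines, so a machine whose performance counters keep departing from those of its peers may be about to fail. Gabel, Gilad-Bachrach, Bjørner and Schuster [4] built a detector on this observation. Their *sign test* assigns to machine $m$ a vector $v(m)$, the average direction from the other machines to $m$. Let $\bar v$ be the mean of $\|v(m)\|$ over the machines. For $M$ healthy machines sampled independently at $T$ times, their main theorem states that

$$\Pr\big[\exists m:\ \|v(m)\|\ge \bar v+\gamma\big]\le B:=(M+1)\exp\Big(-\frac{TM\gamma^2}{2(\sqrt M+2)^2}\Big).\tag{1}$$

The detection threshold is computed from this bound, so any slack in it translates into missed faults. General inequalities for vector martingales remove some of the slack, but they do not exploit the fact that $v(m)$ is built from ranks. We show that the test, with any number of counters, is controlled by a single scalar rank sum.

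### Contribution

All results are for $M\ge3$, and no constant depends on the number of counters.

- **A stronger bound.** Assume only that the machines are exchangeable at each time, given the past. Then the probability in (1) is at most $3M\exp(-3T\gamma^2/2)$, which is at most $3B^3/M^2$. More precisely, the tail of $\|v(m)\|$ is at most six times the two-sided tail of the scalar rank sum, at every positive value that this sum can take (Theorem 1).
- **Optimality.** The precise form of the bound has the exact large deviation exponent for every fixed $M$ and every $0<\gamma<1-2/M$. For $\max_m\|v(m)\|$, at the same rank sum values, it is within a factor of 19 of the worst case for all $M$ and $T$ (Theorem 2).
- **The order of the probability in (1).** In the model of [4], for $\gamma\le\min\{1/4,\sqrt{M/T}\}$, we determine the worst case of this probability up to an absolute constant factor (Theorem 3).

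## 2. Related Work

Gabel et al. [4] obtain (1) from the bounded differences inequality. Later work adapts their detector to limited communication [5] and to unbalanced workloads [6]. We know of no earlier optimal form of (1).

Pinelis [14] bounds the norm of a Hilbert space martingale with increments of length at most one, which gives $\Pr[\|v(m)\|\ge\beta]\le2e^{-T\beta^2/2}$. Juškevičius and Šileikis [10] recently refined this to $2e^3/9$ times a two-sided Gaussian tail, and also obtained the Rademacher large deviation rate. These exponents are optimal for general martingales. For the sign test, however, they are too small by a factor approaching three when $M$ is large and $\beta$ is small.

Minsker [11] and Janz [8] give dimension-free inequalities that use the covariance. Their rates are of Bernstein or Bennett type. Even with the best possible variance, such a rate is strictly below the exponent found here.

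Möttönen and Oja [12] developed the spatial ranks that make up $v(m)$, and Oja [13] treats the associated multivariate Friedman test. Stoepker et al. [16] detect anomalous streams using scalar ranks, whose null distribution is known. The null distribution of spatial ranks depends on the data, and this is the difficulty we address.

Our proofs borrow three ideas. The first is the classical representation of a spatial sign as an average of projected signs; Pinelis [15] uses similar averaging to transfer moment inequalities to Hilbert space. The second is comparison with a log-concave tail, as in Bentkus [1]. The third is the use of the entropy inequality to handle a data-dependent direction, as in Zhivotovskiy [17].

## 3. Framework and Methods

### 3.1. Notation

Machine $m$ reports a vector $x(m,t)\in\mathbb R^C$ at each time $t=1,\dots,T$. With $0/0=0$, put

$$R(m,t)=\frac1{M-1}\sum_{m'\ne m}\frac{x(m,t)-x(m',t)}{\|x(m,t)-x(m',t)\|},\qquad S_t(m)=\sum_{u\le t}R(m,u).$$

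We write $S(m)=S_T(m)$, so that $v(m)=S(m)/T$. Note that $\|R(m,t)\|\le1$ and $\sum_mR(m,t)=0$. For $\gamma>0$, let $\gamma'=\gamma M/(M-2)$.

Let $U$ be uniform on the $M$ equally spaced points $-1,\,-1+\frac2{M-1},\dots,1$. Define

$$\sigma^2=EU^2=\frac{M+1}{3(M-1)},\qquad\psi(\lambda)=\log Ee^{\lambda U},\qquad I(\beta)=\sup_{\lambda\ge0}\{\lambda\beta-\psi(\lambda)\}.$$

The *scalar rank sum* $W$ is the sum of $T$ independent copies of $U$. It lies on the lattice $-T+\frac2{M-1}\mathbb Z$. Set $G(w)=\Pr[W\ge w]$ at lattice points $w\le T$, interpolate $\log G$ linearly between them, and set $G(w)=0$ for $w>T$.

Convolutions and tail sums preserve log-concavity of sequences. Hence $\log G$ is concave on $(-\infty,T]$, and it is strictly decreasing on $[-T,T]$. Since the lattice spacing is at most one,

$$G(w+1)\le\Pr[W\ge w]\le G(w).$$

Our bound is expressed through

$$F(s)=\min\big\{12\,G(s),\ 3e^{-TI(s/T)}\big\}.$$

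### 3.2. Framework Assumptions

We use two models of a healthy service.

- **(A)** For each $t$, the vectors $x(1,t),\dots,x(M,t)$ are exchangeable conditionally on all earlier reports.
- **(B)** All the $x(m,t)$ are independent, and the law of $x(m,t)$ depends only on $t$.

Model (B) is the one used in [4], and it implies (A). Model (A) also allows a shared workload with arbitrary dependence over time. Under (A), the conditional means of $R(1,t),\dots,R(M,t)$ are equal and sum to zero, so each $S_t(m)$ is a martingale.

The *scalar model* is the special case of (B) with $C=1$ and continuous laws. In it, $S(m)$ is distributed as $W$.

### 3.3. Reduction to Scalar Ranks

Attach independent uniform labels $\xi(m,t)\in[0,1]$ to the reports. For $g\in\mathbb R^C$, order the machines at time $t$ by $g\cdot x(m,t)$, breaking ties by the labels. Let $r_g(m,t)$ be the number of machines below $m$ minus the number above $m$, divided by $M-1$. Put $W_g(m)=\sum_tr_g(m,t)$, and let $\nu$ be the standard Gaussian measure on $\mathbb R^C$.

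**Lemma 1.** *Under (A), for fixed $g$ and $m$, the variables $r_g(m,t)$ are independent copies of $U$. Moreover,*

$$S(m)=\sqrt{\pi/2}\int g\,W_g(m)\,d\nu(g).\tag{2}$$

*Proof.* Given the past, the pairs $(x(m,t),\xi(m,t))$ are exchangeable and the order has no ties. The order is therefore uniform, which proves the first claim.

For $y\ne0$, rotation invariance gives $\sqrt{\pi/2}\int g\operatorname{sign}(g\cdot y)\,d\nu=y/\|y\|$. Apply this to each difference $x(m,t)-x(m',t)$. When the difference is zero, the two machines are ordered in the same way for all $g$, and they contribute $\pm\int g\,d\nu=0$. Summing gives (2). ∎

We also need (2) in the form of an average. Let $\nu^*$ be the product of $\nu$ with counting measure on $\{-1,1\}$. For a unit vector $\theta$, let $\nu_\theta$ be the probability measure on pairs $(g,\varepsilon)$ whose density with respect to $\nu^*$ is $\sqrt{\pi/2}\,(\varepsilon\,g\cdot\theta)_+$. Then

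$$\theta\cdot S(m)=\int\varepsilon W_g(m)\,d\nu_\theta.\tag{3}$$

Under $\nu_\theta$, the variable $Z=(g\cdot\theta)^2/2$ is standard exponential, and the density equals $\sqrt{\pi Z}$. The mean of the log density is thus $\kappa=(\log\pi-0.5772\ldots)/2<0.29$, for every $\theta$ and $C$. By Jensen's inequality, every bounded measurable $f$ satisfies

$$\int f\,d\nu_\theta\le\kappa+\log\int e^f\,d\nu^*.\tag{4}$$

The right side does not involve $\theta$. The same inequality holds for $\nu_\theta\times\nu_\theta$ and $\nu^*\times\nu^*$, with $2\kappa$ in place of $\kappa$.

### 3.4. The Recalibrated Sign Test

Algorithm 1 keeps the statistic $v(m)$ and changes only its p-value.

> **Algorithm 1:** The recalibrated sign test, at significance level $\alpha<1$.
>
> **foreach** machine $m$ **do**
> &emsp;$p(m)\leftarrow\min\{1,\ M\,F(T\|v(m)\|)\}$;
> &emsp;**if** $p(m)\le\alpha$ **then** flag $m$;
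> **end**

The next theorem justifies this choice.

**Theorem 1.** *Assume (A) and $M\ge3$. For every machine $m$ and every $s>0$,*

$$\Pr\Big[\max_{t\le T}\|S_t(m)\|\ge s\Big]\le F(s).\tag{5}$$

*For every $\gamma>0$,*

$$\Pr\big[\exists m:\ \|v(m)\|\ge\bar v+\gamma\big]\le MF(T\gamma')\le3M\exp\Big(-\frac{T\gamma'^2}{2\sigma^2}\Big)\le3M\exp\Big(-\frac{3T\gamma^2}2\Big).\tag{6}$$

*Proof.* We fix $m$ and omit it from the notation.

*The bound $12G(s)$.* Let $\mathcal E$ be the event in (5). We may assume that $p=\Pr[\mathcal E]>0$, so $s\le T$. On $\mathcal E$, let $\theta$ be the direction of $S_t$ at the first time that $\|S_t\|\ge s$. Optional stopping gives $E[\theta\cdot S\mid\mathcal E]\ge s$.

Let $Q$ be the product of $\Pr[\,\cdot\mid\mathcal E]$ and $\nu$, and put $\omega=\sqrt{\pi/2}\,|g\cdot\theta|$. Under $Q$, the vector $g$ is independent of $\theta$, so $\omega$ has mean $1$ and variance $\pi/2-1$. By (2),

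$$E_Q\big[\omega(|W_g|-s)\big]\ge0.\tag{7}$$

By log-concavity, there is a $\Lambda>0$ such that $G(w)\le G(s)e^{-\Lambda(w-s)}$ for all real $w$. Put $\ell=\log(2G(s)/p)$. Lemma 1 gives

$$Q[|W_g|\ge w]\le\frac{2G(w)}p\le e^{\ell-\Lambda(w-s)}.$$

Thus $\Lambda(|W_g|-s)-\ell$ is stochastically dominated by a standard exponential variable $Z$. After enlarging the probability space, we may assume that it is at most $Z$ almost surely. Now (7) and the Cauchy–Schwarz inequality give

$$0\le\ell+E[\omega Z]\le\ell+1+\sqrt{\pi/2-1}<\ell+\log6.$$

Hence $p\le12G(s)$.

*The exponential bound.* Let $\lambda\ge0$. Apply (3) and (4) with $f=\lambda\varepsilon W_g$ and with $\theta$ such that $\theta\cdot S=\|S\|$. We obtain

$$e^{\lambda\|S\|}\le e^\kappa\int e^{\lambda\varepsilon W_g}\,d\nu^*.$$

By Lemma 1, the right side has expectation $2e^\kappa e^{T\psi(\lambda)}\le3e^{T\psi(\lambda)}$. Doob's inequality for the submartingale $e^{\lambda\|S_t\|}$, optimized over $\lambda$, completes the proof of (5).

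*Proof of (6).* The vectors $v(m)$ sum to zero, so $\bar v\ge2\|v(m)\|/M$ for each $m$. Therefore $\|v(m)\|\ge\bar v+\gamma$ implies $\|v(m)\|\ge\gamma'$, and a union bound gives the first inequality. With $d=\lambda/(M-1)$, the product formula for $\sinh$ gives

$$e^{\psi(\lambda)}=\frac{\sinh Md}{M\sinh d}=\prod_{k\ge1}\frac{1+M^2d^2/(k\pi)^2}{1+d^2/(k\pi)^2}\le e^{(M^2-1)d^2/6}=e^{\sigma^2\lambda^2/2}.$$

Hence $I(\beta)\ge\beta^2/(2\sigma^2)$. Finally, $\gamma'^2/\sigma^2\ge3\gamma^2$ because $M^2(M-1)\ge(M-2)^2(M+1)$. ∎

By (5), Algorithm 1 flags some machine of a healthy service with probability at most $\alpha$. Since $B\ge Me^{-T\gamma^2/2}$, the bound (6) is at most $3B^3/M^2$. Consequently, Algorithm 1 flags every machine that is flagged using (1). The maximum in (5) also allows the threshold on $\|S_t(m)\|$ to be checked throughout the window at no extra cost.

The guarantee extends to services that already contain faults. Suppose that (A) holds for a set $H$ of $n\ge3$ machines, and that the others are arbitrary. Let $v^H$ be the statistic computed within $H$. For $m\in H$, the triangle inequality gives $(M-1)\|v(m)\|\le(n-1)\|v^H(m)\|+M-n$, and (5) applies to $v^H$ with $n$ in place of $M$.

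## 4. Evaluation of the Bound

We first show that Theorem 1 cannot be improved substantially. We then quantify the effect of subtracting $\bar v$, and finally compare thresholds numerically.

### 4.1. Lower Bounds

In the scalar model, the ranks at different times are independent uniform permutations. A uniformly permuted vector is negatively associated. This property is preserved by independent unions and by increasing functions of disjoint sets of coordinates [9]. Hence $S(1),\dots,S(M)$ are negatively associated.

**Theorem 2.** *Let $M\ge3$. In the scalar model, the following hold.*

*(i) For every $T$ and every lattice point $s>0$,*

$$\Pr[\exists m:\ \|S(m)\|\ge s]\ge(1-e^{-1})\min\{1,MG(s)\}.$$

*(ii) For fixed $M$ and $0<\gamma<1-2/M$,*

$$\lim_{T\to\infty}\frac1T\log\Pr\big[\exists m:\ \|v(m)\|\ge\bar v+\gamma\big]=-I(\gamma').$$

*Proof.* Negative association gives $\Pr[\forall m:\ S(m)<s]\le(1-G(s))^M\le e^{-MG(s)}$, which implies (i).

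In (ii), the upper bound is (6). For the lower bound, take $\beta\in(\gamma',1)$ and $\lambda$ with $\psi'(\lambda)=\beta$. Tilt the permutation at each time $t$ by the density $e^{\lambda R(1,t)-\psi(\lambda)}$. Under the tilted law, $v(1)\to\beta$ and $v(m)\to-\beta/(M-1)$ for $m\ne1$. Hence $|v(1)|-\bar v\to\beta(1-2/M)>\gamma$.

The log likelihood ratio, divided by $T$, tends to $\lambda\beta-\psi(\lambda)=I(\beta)$. Changing the measure back shows that the lower limit in (ii) is at least $-I(\beta)$. Now let $\beta\downarrow\gamma'$. ∎

Under (A), the probability in (i) is at most $\min\{1,12MG(s)\}$. The upper and lower bounds thus differ by a factor less than 19. For $\gamma>1-2/M$, the event in (ii) is empty.

The constant 12 in (5) cannot be replaced by a number below $4+2\sqrt2\approx6.83$. To see this, let $T=1$ and draw the reports uniformly from $C$ orthonormal vectors. As $C\to\infty$ they are distinct with probability tending to one, and then $\|S(m)\|^2=M/(2(M-1))>1/2$. On the other hand, $G(1/\sqrt2)\to(1-1/\sqrt2)/2$ as $M\to\infty$.

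### 4.2. The Effect of the Empirical Mean

Theorem 1 uses only the deterministic inequality $\bar v\ge2\|v(m)\|/M$. This suffices for the exponent. However, $\bar v$ can be of order $T^{-1/2}$, and a shift of that size changes the probability by an unbounded factor. The next theorem accounts for it.

Let $P^*(M,T,\gamma)$ be the supremum of the probability in (1) over all $C$ and all laws satisfying (B). Put $\mu_0=\sigma\sqrt{2T/\pi}$.

**Theorem 3.** *There is an absolute constant $K$ such that, for all $M\ge3$, $T\ge1$ and $0<\gamma\le\min\{1/4,\sqrt{M/T}\}$,*

$$K^{-1}\min\{1,MG(T\gamma+\mu_0)\}\le P^*(M,T,\gamma)\le K\min\{1,MG(T\gamma+\mu_0)\}.$$

*The lower bound holds in the scalar model.*

The main obstacle is that some distributions make $\bar v$ smaller than it is in the scalar model. We show that they also have lighter tails, by enough to compensate. Below, $K$ and $c$ are positive absolute constants that may change between occurrences.

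We start with estimates for $W$. Counting the values of $U$ gives

$$\Pr[U\ge0.95]\ge1/80.\tag{8}$$

Put $\lambda_0=20\log80$ and $z(s)=1+s/\sqrt T$.

**Lemma 2.** *Let $T\ge400$.*

*(a) For $0\le\beta\le0.9$, the solution $\lambda(\beta)$ of $\psi'(\lambda)=\beta$ satisfies $\beta\le\lambda(\beta)\le\min\{\lambda_0,K\beta\}$.*

*(b) For $0\le s\le0.8T$, we have $G(s)\ge\exp(-TI(s/T)-Kz(s))$.*

*(c) For $0\le s\le0.7T$ and $h\ge0$, we have $G(s-h)\le G(s)\exp(Kz(s)h/\sqrt T)$.*

*Proof.* By convexity and (8), $\psi'(\lambda_0)\ge\psi(\lambda_0)/\lambda_0\ge0.9$. On $[0,\lambda_0]$, the tilted variance $\psi''$ lies between $e^{-2\lambda_0}/3$ and $1$. This proves (a).

For (b), put $\beta=s/T+2/\sqrt T\le0.9$ and tilt each summand of $W$ by $\lambda=\lambda(\beta)$. By Chebyshev's inequality, $W\in[s,s+4\sqrt T]$ with tilted probability at least $3/4$. Since $I$ is convex and $I'(\beta)=\lambda$,

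$$G(s)\ge\tfrac34e^{-TI(\beta)-2\lambda\sqrt T}\ge\tfrac34e^{-TI(s/T)-4\lambda\sqrt T}.$$

By (a), $\lambda\sqrt T\le Kz(s)$, which proves (b).

For (c), put $u=z(s)\sqrt T/10$, so that $s+u\le0.8T$. Part (a) gives $I(\beta)\le K\beta^2$ on $[0,0.9]$, so (b) yields $G(s+u)\ge e^{-Kz(s)^2}$. By concavity, for $h>0$,

$$\frac{\log G(s-h)-\log G(s)}h\le\frac{\log G(s)-\log G(s+u)}u\le\frac{Kz(s)}{\sqrt T}.\qquad∎$$

For the next two lemmas, assume (B) and condition on the unordered sets $\{(x(m,t),\xi(m,t))\}_m$ for all $t$. The remaining randomness consists of independent uniform permutations $j_1,\dots,j_T$ that assign reports to machines. Lemma 1 and Theorem 1 remain valid under this conditioning. We can write $R(m,t)=y_t(j_t(m))$, where $y_t(1),\dots,y_t(M)$ are fixed vectors of length at most one that sum to zero. Define

$$N=\|S(1)\|,\qquad\mu=EN,\qquad\tau^2=\max_{\|\theta\|=1}E(\theta\cdot S(1))^2,\qquad\delta=\sigma\sqrt T-\tau.$$

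**Lemma 3.** *We have $\delta\ge0$ and $\mu\ge\mu_0-\delta-1$. In the scalar model, $\mu\le\mu_0+1$. For $0\le\lambda\le\lambda_0$,*

$$Ee^{\lambda N}\le8\exp\big(T\psi(\lambda)-c\lambda^2\delta\sqrt T\big).$$

*Proof.* For two pairs $(g,\varepsilon)$ and $(g',\varepsilon')$, put

$$Y=\tfrac12\big(\varepsilon W_g(1)+\varepsilon'W_{g'}(1)\big)=\sum_tA_t.$$

The terms $A_t$ are independent, and each is the average of two possibly dependent copies of $U$. Hence $E\phi(A_t)\le E\phi(U)$ for every convex $\phi$ on $[-1,1]$.

Taking $\phi(u)=u^2$ gives $EA_t^2\le\sigma^2$. Taking $\phi(u)=e^{\lambda u}-\lambda^2e^{-\lambda}u^2/2$ gives

$$Ee^{\lambda A_t}\le e^{\psi(\lambda)}-\tfrac12\lambda^2e^{-\lambda}(\sigma^2-EA_t^2)\le\exp\big(\psi(\lambda)-c_0\lambda^2(\sigma^2-EA_t^2)\big),$$

where $c_0=e^{-2\lambda_0}/2$. Thus the nonrandom quantity $D=T\sigma^2-EY^2$ is nonnegative, and

$$E\exp(\lambda Y+c_0\lambda^2D)\le e^{T\psi(\lambda)}.\tag{9}$$

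For every fixed unit vector $\theta$, identity (3) gives

$$\iint Y\,d\nu_\theta\,d\nu_\theta=\theta\cdot S(1),\qquad\iint D\,d\nu_\theta\,d\nu_\theta=\tfrac12\big(T\sigma^2-E(\theta\cdot S(1))^2\big).$$

Since $D\ge0$, we get $\delta\ge0$. Since $\sigma>1/2$, the second integral is at least $(T\sigma^2-\tau^2)/2\ge\delta\sqrt T/4$, for every $\theta$. Now apply the product form of (4), with $\theta$ the direction of $S(1)$:

$$\exp\big(\lambda N+c_0\lambda^2\delta\sqrt T/4\big)\le e^{2\kappa}\iint\exp(\lambda Y+c_0\lambda^2D)\,d\nu^*d\nu^*.$$

Taking expectations and using (9) proves the exponential bound, because $4e^{2\kappa}<8$.

For the mean we use Goldstein's theorem [7]. If independent centered variables $X_t$ have total variance $\tau^2>0$, the Wasserstein-1 distance from their sum to the centered normal law of variance $\tau^2$ is at most $\tau^{-2}\sum_tE|X_t|^3$. When $|X_t|\le1$, this is at most one. In the direction defining $\tau$, it follows that

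$$\big|E|\theta\cdot S(1)|-\tau\sqrt{2/\pi}\big|\le1,$$

which is also true when $\tau=0$. This gives both claims about $\mu$. ∎

Next we control the empirical mean. Put $\bar N=T\bar v$ and $\rho=\sqrt{T/M}$. Let $\mathcal A$ be the $\sigma$-field generated by $j_1(1),\dots,j_T(1)$, and put $\bar n=E[\bar N\mid\mathcal A]$. Note that $N$ is $\mathcal A$-measurable.

**Lemma 4.** *We have $\mu-3\rho\le\bar n\le\mu+2N/M+2\rho$. For $u\ge0$ and either choice of sign,*

$$\Pr\big[\pm(\bar N-\bar n)\ge u\rho\mid\mathcal A\big]\le e^{-u^2/8}.$$

*Proof.* Condition on $\mathcal A$. Draw independent uniform indices $J_t\in\{1,\dots,M\}$. Let $J_t'=J_t$ unless $J_t=j_t(1)$, in which case draw $J_t'$ uniformly from the other indices. Then $\sum_ty_t(J_t')$ has the conditional law of $S(2)$, while $E\|\sum_ty_t(J_t)\|=\mu$.

The differences $y_t(J_t')-y_t(J_t)$ are independent. Each has mean squared norm at most $4/M$, and their means sum to $-S(1)/(M-1)$. Hence

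$$\big|E[\|S(2)\|\mid\mathcal A]-\mu\big|\le\frac N{M-1}+2\rho.$$

The bounds on $\bar n$ follow from $M\bar n=N+(M-1)E[\|S(2)\|\mid\mathcal A]$ and $\mu/M\le\sqrt T/M\le\rho$.

Now reveal the entries $j_t(m)$ with $m\ge2$ one at a time. The conditional laws given two different values of the next entry can be coupled to differ by one transposition. A transposition changes two of the vectors $S(m)$, each by at most 2, and so changes $\bar N$ by at most $4/M$. The Doob martingale of $\bar N$ therefore has at most $TM$ increments, each with conditional range at most $4/M$. The Azuma–Hoeffding inequality gives the tail bound. ∎

*Proof of Theorem 3.* Put $s=T\gamma+\mu_0$, and let $T_0\ge400$ be a sufficiently large absolute constant.

*Short windows.* Suppose that $T<T_0$. Since $\sigma^2\le2/3$, we have $s\le0.91T$, and (8) gives $G(s)\ge80^{-T}$. In the scalar model, the triangle inequality gives $\bar v\le E|U|\le2/3$, while $v(1)\ge0.95$ with probability at least $80^{-T}$. As $0.95-2/3>1/4$, both the probability in (1) and $\min\{1,MG(s)\}$ lie in $[80^{-T_0},1]$. This settles the case.

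From now on, let $T\ge T_0$ and $z=z(s)$. The restrictions on $\gamma$ give $s\le T/2$ and $z\le2+\sqrt M\le3\sqrt M$. Hence

$$z/\sqrt T\le1,\qquad z\rho/\sqrt T\le3,\qquad s/M\le3\rho.\tag{10}$$

*Upper bound.* Work under the conditioning of Lemmas 3 and 4. We claim that, for all $h\ge0$,

$$\Pr[N\ge s-\delta-h]\le K\,G(s)\,e^{Kzh/\sqrt T}.\tag{11}$$

Put $w=z\delta/\sqrt T$, so that $w\le z$. Let $b\ge2$ be an absolute constant chosen below. If $w\le b$, then (11) follows from Theorem 1 and Lemma 2(c), because $\Pr[N\ge a]\le12G(a)$ also holds trivially for $a\le0$.

If $w>b$, then also $z>b$. Take $\lambda=\lambda(s/T)$. Lemma 2(a) gives $z/2\le\lambda\sqrt T\le Kz$. By Markov's inequality, Lemma 3 and Lemma 2(b),

$$\begin{aligned}\Pr[N\ge s-\delta-h]&\le8\exp\big(-TI(s/T)+\lambda(\delta+h)-c\lambda^2\delta\sqrt T\big)\\&\le8G(s)\exp\big(K(z+w)-czw+Kzh/\sqrt T\big).\end{aligned}$$

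The constants here do not depend on $b$. Since $zw\ge b(z+w)/2$, choosing $b\ge2K/c$ proves (11).

Suppose now that $N-\bar N\ge T\gamma$, and let $k$ be the integer part of $(\bar n-\bar N)_+/\rho$. Lemmas 3 and 4 give

$$N\ge T\gamma+\mu-(k+4)\rho\ge s-\delta-1-(k+4)\rho.$$

Given $\mathcal A$, each value $k$ has probability at most $e^{-k^2/8}$. By (10) and (11),

$$\Pr[N-\bar N\ge T\gamma]\le KG(s)\sum_{k\ge0}e^{K(k+1)-k^2/8}\le KG(s).$$

Removing the conditioning and taking a union bound over the machines proves the upper bound.

*Lower bound.* In the scalar model, put

$$s'=\frac M{M-2}(s+1+5\rho),\qquad p=\Pr[W\ge s'].$$

By (10), $s'-s\le3+33\rho$. If $T_0$ is large enough, then $s'+1\le0.7T$. Also $z(s'+1)\le Kz$. Lemma 2(c), applied at $s'+1$, and (10) give $p\ge G(s'+1)\ge G(s)/K$.

By Lemmas 3 and 4 with $u=3$, the inequality

$$\bar N\le\mu_0+1+2N/M+5\rho$$

holds with probability at least $1/2$ given $\mathcal A$. Together with $S(1)\ge s'$, it implies $N-\bar N\ge T\gamma$.

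Let $L$ count the machines with both $S(m)\ge s'$ and $|S(m)|-\bar N\ge T\gamma$. By symmetry, $EL\ge Mp/2$. By negative association, $EL^2\le Mp+M^2p^2$. Therefore

$$\Pr[L>0]\ge\frac{(EL)^2}{EL^2}\ge\frac18\min\{1,Mp\},$$

which proves the lower bound. ∎

### 4.3. Comparison of Bounds

Table 1 shows the smallest $\gamma$ at which each bound certifies a false detection probability of $0.01$. We use $T=288$, one day of reports at five minute intervals, and the approximate service sizes studied in [4]. To make the comparison fair, the Gaussian bound of [10] is given the same reduction from $\gamma$ to $\gamma'$ and the same union bound. The entries are evaluations of formulas, not experiments.

| $M$ | Bound (1) | Gaussian bound of [10] | $3M\exp(-T\gamma'^2/2\sigma^2)$ |
|---|---|---|---|
| 15 | 0.34 | 0.19 | **0.13** |
| 300 | 0.30 | 0.26 | **0.16** |
| 4500 | 0.31 | 0.30 | **0.18** |

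Table 1: Certified thresholds, rounded to two decimals. Smaller is better.

All the thresholds in the last column lie in the range of Theorem 3.

## 5. Conclusions

For exchangeable machines, the false detections of the sign test are controlled by the scalar rank sum, whatever the number of counters. The resulting bound has at least three times the exponent of (1), and its precise exponent is optimal. In the independent model, with $\gamma\le\min\{1/4,\sqrt{M/T}\}$, the worst case of the probability in (1) is now known up to a constant factor.

Several questions remain. The best constant in place of 12 in (5) lies between $4+2\sqrt2$ and 12. The constant in Theorem 3 is not explicit, so p-values should be computed from Theorem 1. Outside the range of Theorem 3, we have determined only the exponent of the probability in (1), for fixed $M$ and $\gamma$. It would also be interesting to compare Algorithm 1 on production data with the classical rank tests [2] and with calibration by permutation [3].
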